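# Minimax Estimation and Posterior Contraction in Soft Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft tensor regression (Softer) relaxes the low-rank PARAFAC prior by letting each row's contribution vary across entries. Its posterior is known to be weakly consistent for a coefficient tensor of any rank when the dimensions are fixed. We give finite-sample bounds for the same posterior under an arbitrary design. The posterior mean satisfies an oracle inequality. With Gaussian predictors it is minimax, up to logarithmic factors, over tensors at an unknown distance from low rank, even when there are many more entries than observations. The full posterior contracts at a slower rate, which we show is sharp in the worst case. When the truth is drawn from the hard PARAFAC prior and the dimensions are polynomial in the sample size $n$, the soft and hard fitted values differ by only $O(n^{-1}\log^3 n)$ in mean square. Nevertheless, with three or more modes the soft posterior can be polynomially wider than the hard one.

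*keywords:* low rank, minimax rate, oracle inequality, PARAFAC, posterior contraction, tensor regression

## 1 Introduction

Brain networks, images and other array-valued predictors often have more entries than there are subjects. Regression on such predictors is usually made feasible by giving the coefficient tensor a low-rank parallel factors (PARAFAC) form. Papadogeorgou, Zhang and Dunson (2021) replaced this *hard* restriction with a hierarchical prior centered on it, and called the resulting method Softer.

Their main theoretical result, Proposition 4, is weak posterior consistency for any true and any fitted rank. It concerns fixed dimensions and gives no rate. They leave two questions open: how Softer behaves when the predictor grows with the sample size, and whether it agrees asymptotically with the hard PARAFAC when the true rank is low. In this paper we answer both, without changing the prior or tempering the likelihood.

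### 1.1 Convergence rates in the literature

For the hard PARAFAC, Guhaniyogi, Qamar and Dunson (2017) proved consistency in growing dimensions. Guhaniyogi (2017) obtained near-parametric rates when the fitted rank is at least the true rank. Suzuki (2015) placed a prior on the rank and obtained the squared rate $rp/n$, up to a logarithm, for a truth of rank $r$ whose side lengths sum to $p$. These results concern priors and truths of exactly low rank.

The soft PARAFAC has since been used in other models (Casarin, Craiu and Wang, 2024), but we know of no convergence rate for it. For a different relaxation of constrained priors, Duan, Cho and Yin (2026) give conditions under which the relaxed posterior inherits the constrained rate. We will see that Softer's posterior need not do so.

Oracle inequalities follow from prior mass alone if the likelihood is tempered (Dalalyan and Tsybakov, 2008; Bhattacharya, Pati and Yang, 2019). For an ordinary posterior, one usually proves contraction by testing (Ghosal, Ghosh and van der Vaart, 2000) and then bounds the mean by Jensen's inequality. That route cannot give the optimal rate for Softer, because its posterior is too wide. A related gap between a point estimate and the full posterior is known for the Bayesian Lasso (Castillo, Schmidt-Hieber and van der Vaart, 2015).

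### 1.2 Our contribution

We first replace weak consistency by a finite-sample oracle inequality for the posterior mean and a contraction bound for the posterior (Propositions 1 and 2). Suppose that the predictors are Gaussian with $P$ entries, and that the truth lies within Frobenius distance $\delta$ of a tensor of the fitted rank $D$. Then the posterior mean attains the minimax squared error $Dp/n+\min(\delta^2,P/n)$ up to logarithms, without knowledge of $\delta$ (Proposition 3). The contraction bound is unimprovable in the worst case (Proposition 4).

We then take the truth to be a draw from the hard PARAFAC prior. The excess risk of Softer over the hard method *with the correct rank* is only polylogarithmic in the dimensions (Proposition 5). In contrast, for well-conditioned designs its squared posterior radius is at least of order $\sqrt{\min(n,P)}/n$ (Proposition 6). The two methods therefore agree as point estimators in regimes where their posteriors have different orders of spread.

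## 2 Soft tensor regression

### 2.1 Some notation

Tensors have $K\ge2$ modes of lengths $p_k\ge2$, and entries are indexed by $j=(j_1,\dots,j_K)$. Put $P=\prod_kp_k$ and $p=\sum_kp_k$. We identify tensors with vectors in $\mathbb R^P$. The $n\times P$ matrix $X$ has the predictors as rows, columns $x_j$, and rank $q$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Throughout, $N\ge9$ is any upper bound on $n$, $P$, $D$ and $\|X\|$, and $\ell=\log N$. The method does not use $N$. Let $\mathcal L_r$ be the set of sums of $r$ rank-one tensors whose factors have entries in $[-N,N]$, with $\mathcal L_0=\{0\}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $K$ and the hyperparameters.

### 2.2 The model and the soft and hard priors

As in the consistency result of Papadogeorgou et al., the residual variance is known and there are no scalar covariates:
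$$Y=XB^0+\xi,\qquad \xi\sim\mathcal N(0,I_n).$$
After its local variances are integrated out, the Softer prior $\Pi$ is the law of
$$B_j=\sum_{d=1}^D\prod_{k=1}^K\beta^{(d)}_{k,j},\qquad \beta^{(d)}_{k,j}=\gamma^{(d)}_{k,j_k}+\sigma_k\sqrt{\zeta_d}\,Z^{(d)}_{k,j},$$
where
$$\gamma^{(d)}_{k,i}=s_{kd}V^{(d)}_{k,i},\qquad s_{kd}=\sqrt{\tau\zeta_d}/\lambda_{kd}.$$
The $Z$'s are standard normal, the $V$'s are standard Laplace, and
$$\tau\sim\Gamma(a_\tau,b_\tau),\quad\lambda_{kd}\sim\Gamma(a_\lambda,b_\lambda),\quad\sigma_k^2\sim\Gamma(a_\sigma,b_\sigma),\quad\zeta\sim\mathrm{Dirichlet}(\alpha/D,\dots,\alpha/D),$$
all independently. We assume $a_\lambda>2$, so that the prior variance is finite. The posterior mean is denoted by $\hat B$.

The hard prior $\Pi_r^{\rm hard}$ is obtained by setting $D=r$ and every $\sigma_k=0$. Its posterior mean is $\hat B_r^{\rm hard}$.

## 3 Estimating a coefficient tensor of any rank

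In this section $B^0$ is any tensor with $\|B^0\|_F\le N$. Proofs are collected in Appendix A.

### 3.1 Prior mass around the true tensor

We measure prior mass by the Bayesian resolvability (see Zhang, 2006),
$$\mathcal E=-\log\int e^{-\|X(B-B^0)\|^2/2}\,d\Pi(B).$$
The following bounds quantify Softer's full support. They cover low-rank tensors, dense deviations from them, and sparse deviations from them.

**Proposition 1 (Prior mass).**

*(i) For $L\in\mathcal L_D$, we have $\mathcal E\le CDp\ell+\frac12\|X(B^0-L)\|^2$.*

*(ii) For $L\in\mathcal L_{D-1}$ and $0\le t\le N^2$,*
$$\mathcal E\le CDp\ell+\tfrac12\log\det(I+tXX^T)+\tfrac12\|(I+tXX^T)^{-1/2}X(B^0-L)\|^2.$$
*In particular, $\mathcal E\le C(Dp+q)\ell$ for every $B^0$.*

*(iii) If $L\in\mathcal L_{D-1}$, $S=B^0-L$ has $s$ nonzero entries, and $N^{-2}\le t\le1$, then*
$$\mathcal E\le C\Big\{(Dp+s)\ell+\sum_j|S_j/t|^{2/K}+t^2\|X\|_F^2\Big\}.$$

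### 3.2 Posterior contraction and an oracle inequality

Our main result holds for every design, and any of the bounds above may be substituted into it.

**Proposition 2 (Finite-sample bounds).** *Let $m\ge\mathcal E+Dp\ell$. With probability at least $1-Ce^{-m}$,*
$$\Pi\big(\|X(B-B^0)\|^2>C(m+\sqrt{mq})\mid Y\big)\le e^{-m}\tag{1}$$
*and*
$$\|X(\hat B-B^0)\|^2\le C\ell^{2K-2}m.\tag{2}$$
*The bound (2) also holds in expectation.*

**Remark 1.** *Fixed dimensions.* For bounded i.i.d. predictors of fixed size, we can eventually take $N=n$ and $m=C\log n$. Almost surely, $X^TX/n$ eventually dominates half its expectation. By (1) and the Borel–Cantelli lemma, the posterior almost surely concentrates on models within Kullback–Leibler divergence $C(\log n)/n$ of the truth. This contains the weak consistency theorem of Papadogeorgou et al.

### 3.3 Minimax estimation of the coefficients

For Gaussian predictors the bounds extend to the coefficients themselves, even when $P\gg n$. Define
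$$\mathcal B(\delta)=\Big\{B:\|B\|_F\le N,\ \min_{L\in\mathcal L_D}\|B-L\|_F\le\delta\Big\},\qquad\rho(\delta)=\frac{Dp}n+\min\Big(\delta^2,\frac Pn\Big).$$

**Proposition 3 (Minimax adaptation).** *Let $X$ have independent standard normal entries, and let $n\to\infty$. The dimensions, $D$, $B^0$, $\delta$ and the deterministic bound $N\ge\max(9,n,P,D,\|B^0\|_F)$ may vary with $n$.*

*(i) Let $m$ be deterministic, with $\Pr(\mathcal E+Dp\ell\le m)\to1$ and $\ell^{2K-2}m=o(n)$. With probability tending to one,*
$$\|\hat B-B^0\|_F^2\le C\ell^{2K-2}\frac mn,\qquad\Pi\Big(\|B-B^0\|_F^2>C\frac{m+\sqrt{m\min(n,P)}}n\,\Big|\,Y\Big)\le e^{-m}.$$

*(ii) If $\ell^{2K-1}\rho(\delta)\to0$, then $\|\hat B-B^0\|_F^2\le C\ell^{2K-1}\rho(\delta)$ with probability tending to one, uniformly over $\mathcal B(\delta)$.*

*(iii) If $D\max_kp_k\le P$, every estimator has squared Frobenius error at least $c\rho(\delta)$ with probability at least $c$ at some $B^0\in\mathcal B(\delta)$.*

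The condition in (iii) excludes only redundant values of $D$, since every tensor has rank at most $P/\max_kp_k$.

**Remark 2.** *A full-rank truth with fewer observations than entries.* The simulations of Papadogeorgou et al. show Softer recovering a diagonal matrix with $n<P$. Take $K=2$, $p_1=p_2$, fixed $D$, and $B^0=I/\sqrt{p_1}$. Proposition 1(iii) with $t=p_1^{-1/2}n^{-1/3}$ allows $m=Cp_1(\ell+n^{1/3})$. Softer is therefore consistent in Frobenius norm when $n\asymp P^a$ for any $a>3/4$. Every matrix of rank $D$ has squared error at least $1-D/p_1$.

### 3.4 Sharpness of the contraction rate

The term $\sqrt{mq}$ in (1) cannot be reduced by more than a constant factor.

**Proposition 4.** *Let $N=\max(9,P,D)$, and let $s,q$ be integers with $CDp\ell\le s\le q/200$ and $q\le P$. There are a design with $n=\operatorname{rank}X=q$ and $\|X\|\le1$, and a tensor with $\|B^0\|_F^2\le2s$, such that $\mathcal E+Dp\ell\le2s$ and*
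$$\mathbb E\,\Pi\big(\|X(B-B^0)\|^2\le c\sqrt{sq}\mid Y\big)\le Ce^{-cs}.$$

## 4 The soft and hard PARAFAC when the true rank is low

We now fix the design and draw $B^0$ from $\Pi_r^{\rm hard}$. Expectations include this draw. This setting is the most favorable one for the hard method, since its risk
$$\mathcal R_r=\mathbb E\|X(\hat B_r^{\rm hard}-B^0)\|^2$$
is the smallest risk of any estimator.

### 4.1 Agreement of the posterior means

**Proposition 5.** *For every design and every $D\ge r$, with $C$ also depending on $r$,*
$$\mathbb E\|X(\hat B-B^0)\|^2-\mathcal R_r=\mathbb E\|X(\hat B-\hat B_r^{\rm hard})\|^2\le C\ell^3\tag{3}$$
*and*
$$\mathbb E\int\|X(B-B^0)\|^2\,d\Pi(B\mid Y)\le2\mathcal R_r+C\ell^{3/2}\sqrt q.\tag{4}$$

**Remark 3.** *Softening and surplus rank cost nothing to first order.* For Gaussian designs with $n\ge4p$, we have $\mathcal R_r\ge cp$ with probability tending to one. To see this, reveal every parameter except one longest factor, and also reveal that factor's normal mixing variances. What remains is a Gaussian linear model with $\max_kp_k$ coefficients. With prior probability bounded below, half of its prior variances and all its design singular values exceed $c$, so its Bayes risk is at least $cp$. Thus, when $p/\ell^3\to\infty$, (3) shows that the risk of Softer is $(1+o(1))\mathcal R_r$.

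### 4.2 Disagreement of the posterior distributions

For the hard posterior, the left side of (4) equals $2\mathcal R_r$. The additional $\sqrt q$ for Softer is necessary.

**Proposition 6.** *Let $r=D$ be fixed and $a_\lambda>2a_\sigma$. Consider designs for which $\|x_j\|^2\asymp n$ uniformly in $j$ and $\|X\|^2=O(nP/q)$. If $\min(p_1,\dots,p_K,\sqrt q)/\ell\to\infty$, then for every $w=o(\sqrt q)$,*
$$\mathbb E\,\Pi\big(\|X(B-B^0)\|^2\le w\mid Y\big)\to0.$$

The recommended values $a_\lambda=3$ and $a_\sigma=1/2$ satisfy the hyperparameter condition. Gaussian designs satisfy the design conditions with probability tending to one.

**Remark 4.** *Matrices and higher-order tensors.* Apply (2) with $D=r$ conditionally on $B^0$, enlarging $N$ to bound $B^0$ and its factors. The enlarged value has expectation at most $N^C$, so $\mathcal R_r\le Cp\ell^{2K-1}$. For matrices, $\sqrt q\le p$, and (4) is of order $p$ up to logarithms. Now take $K\ge3$, equal sides, a Gaussian design and $n\asymp p^a$ with $a>2$. The squared radius of the soft posterior is then $\sqrt{\min(n,P)}$ up to logarithms. This is polynomially larger than the squared radius of the hard posterior.

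## 5 Discussion

The Softer posterior mean adapts to the distance from low rank at a nearly minimax rate. Under the hard model, it also matches the optimal risk to first order. The cost of softening appears in the posterior spread. The order $\sqrt q$ is also the smallest squared radius of a confidence ball that is valid for all mean vectors (Li, 1989; Baraud, 2004), although we make no claim about the coverage of Softer's credible sets.

We do not claim that the powers of $\ell$ are optimal. The bounds of Section 3 involve the fitted rank $D$ even when the true rank is smaller. Proposition 5 removes this dependence, but on average over the hard prior. Unknown residual variance is not treated.

# Appendices

## A Proofs

We use the following published results.

**(F1)** Any $s$ real polynomials of degree at most $g\ge1$ in $k$ variables take at most $(50gs)^k$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). Srebro, Alon and Jaakkola (2005) used such counts for low-rank matrices.

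**(F2)** For $S\succeq0$, $\Pr(\xi^TS\xi>\operatorname{tr}S+2\|S\|_F\sqrt x+2\|S\|x)\le e^{-x}$ (Laurent and Massart, 2000). A $\chi_q^2$ variable with noncentrality $b$ is below $q+b-2\sqrt{(q+2b)x}$ with probability at most $e^{-x}$ (Birgé, 2001).

**(F3)** If $U$ has independent centered coordinates with $\mathbb Ee^{tU_i}\le e^{t^2/2}$, then $|U^TSU-\mathbb EU^TSU|\le C(\|S\|_F\sqrt x+\|S\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(F4)** A nonzero, nonnegative polynomial $F$ of degree at most $g$ in a log-concave random vector satisfies $\Pr(F\le t\,\mathbb EF)\le C_gt^{1/g}$ and $\mathbb EF^u\le C_{g,u}(\mathbb EF)^u$ for $t,u>0$ (Carbery and Wright, 2001).

**(F5)** Let $h_u,g_u$ be the densities of $\sqrt u\,\mu+\xi$ under two priors on $\mu\in\mathbb R^n$ with finite second moments. Let $\hat\mu_u^h,\hat\mu_u^g$ be the corresponding posterior means of $\mu$. Then (Verdú, 2010)
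$$2\,\mathrm{KL}(h_t\|g_t)=\int_0^t\!\!\int\|\hat\mu_u^g(y)-\hat\mu_u^h(y)\|^2h_u(y)\,dy\,du.$$

Write $\theta=(\gamma,\sigma,\sqrt\zeta)$, so that $B=B(\theta,Z)$ is a polynomial map.

**Lemma A.1.** *Let $\theta^*$ have $\|\gamma^*\|_\infty\le N$, $\sigma_k^*\in[0,1]$, and $\zeta^*$ in the closed simplex. For $\|y\|\le N^2$,*
$$\int e^{-\|y-XB\|^2/2}\,d\Pi\ge N^{-CDp}\,\mathbb E_Ze^{-\|y-XB(\theta^*,Z)\|^2/2}.$$

*Proof.* Let $\eta=N^{-C_1}$. We first show that, with prior probability at least $N^{-CDp}$, every $\gamma$, $\sigma_k^2$ and $\zeta_d$ is within $\eta$ of its starred value.

Write $\zeta_d=G_d/\sum_{d'}G_{d'}$ with independent $G_d\sim\Gamma(\alpha/D,1)$. Require
$$G_d-\zeta_d^*\in\Big[\frac\eta{2D},\frac\eta D\Big],\quad\sigma_k^2-\sigma_k^{*2}\in\Big[\frac\eta2,\eta\Big],\quad\tau\in[1,2],\quad\frac{N\lambda_{kd}}{\sqrt{\zeta_d}}\in[1,2].$$
The first requirement gives $|\zeta_d-\zeta_d^*|\le\eta$ and $\zeta_d\ge\eta/(4D)$. Each requirement has conditional probability at least $N^{-C}$. Together they give $s_{kd}\in[N/2,2N]$. Each of the $Dp$ coordinates of $\gamma$ then has conditional density at least $c/N$ near its target, which proves the claim.

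By Jensen's inequality, the expectation in the lemma is at least $\exp(-N^C)$. For large $C_2$, restricting it to $\|Z\|_\infty\le N^{C_2}$ therefore loses at most half. For such $Z$, the function $\|y-XB(\theta,Z)\|^2$ is $N^{C_3}$-Lipschitz in the maximum norm within distance one of $\theta^*$. With $C_1=2C_3$, it changes by at most one on the event above. ∎

### Proof of Proposition 1

Apply Lemma A.1 with $y=XB^0$. For (i), take $\sigma^*=0$ and let $\gamma^*$ represent $L$. For the other parts, represent $L$ by the first $D-1$ components and take $\zeta^*=(0,\dots,0,1)$.

For (ii), take $\sigma^*=(1,0,\dots,0)$. In component $D$, let the first factor be zero, the second be $\sqrt t\,\mathbf1$, and any others be $\mathbf1$. Then $B(\theta^*,Z)\sim\mathcal N(L,tI)$, and a Gaussian integral gives the bound. The last claim follows with $L=0$ and $t=N^2$.

For (iii), take $\gamma^{*(D)}=0$ and $\sigma_k^*=t^{1/K}$, so that $B_j=L_j+t\prod_kZ^{(D)}_{k,j}$. For each $j$ in the support of $S$, choose $K$ numbers of modulus $|S_j/t|^{1/K}$ with product $S_j/t$. Require the corresponding $Z$'s to be within $N^{-C_1}$ of them. This event has probability at least $N^{-Cs}\exp(-K\sum_j|S_j/t|^{2/K})$. Given the event, $\mathbb E\|X(B-B^0)\|^2\le1+t^2\|X\|_F^2$ for large $C_1$. Jensen's inequality completes the proof. ∎

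### Proof of Proposition 2

Put $\Delta=X(B-B^0)$ and $\Lambda=\exp(\langle\xi,\Delta\rangle-\|\Delta\|^2/2)$. Note that $m\ge4\ell$, and that $\mathbb E_\xi[1_T(\xi)\Lambda]=\Pr_\xi(\Delta+\xi\in T)$ for every measurable set $T$.

**The denominator.** Let $\Pi'$ have density $e^{\mathcal E-\|\Delta\|^2/2}$ relative to $\Pi$. Since $\mathrm{KL}(\Pi'\|\Pi)\ge0$, the vector $a=\int\Delta\,d\Pi'$ satisfies $\|a\|^2\le2\mathcal E\le2m$. By Jensen's inequality, $\int\Lambda\,d\Pi\ge e^{-m+\langle\xi,a\rangle}$. This is at least $e^{-3m}$ with probability at least $1-e^{-m}$.

Markov's inequality now shows that, for any nonnegative function $F$ of the data and parameters,
$$\mathbb E\int F\Lambda\,d\Pi\le e^b\quad\Longrightarrow\quad\Pr\Big\{\int F\,d\Pi(\cdot\mid Y)>e^{b+4m}\Big\}\le2e^{-m}.\tag{A.1}$$
Also, $\Lambda\le\exp(\|\xi\|^2-\|\Delta\|^2/4)$. The posterior mean of $e^{\|\Delta\|^2/4}$ is thus always at most $e^{2\|\xi\|^2+2m}$, which implies
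$$\Big(\int\|\Delta\|^4\,d\Pi(\cdot\mid Y)\Big)^{1/2}\le C(\|\xi\|^2+m).\tag{A.2}$$

**Contraction.** Let $H$ project onto the column space of $X$, and let $T_0=\{y:\|Hy\|^2\le q+2\sqrt{qm}+2m\}$. By (F2), $\Pr(\xi\notin T_0)\le e^{-m}$. Also by (F2), $\Pr_\xi(\Delta+\xi\in T_0)\le e^{-5m}$ whenever $\|\Delta\|^2>C(m+\sqrt{mq})$. Then (A.1) gives (1).

For (2), we write the prior as a mixture of sub-Gaussian product measures. We discard some components by testing. We control the means of the others by a truncated second moment calculation, of the kind used in detection theory (Ingster and Suslina, 2003).

**The mixture representation.** Let $J=\{j:\max_{k,d}|Z^{(d)}_{k,j}|>z_0\}$. Choose $z_0=C\sqrt\ell\ge2$ so that $\sum_j\Pi(j\in J)\le1/N$. Independence gives $\Pi(|J|>5m/\ell)\le e^{-5m}$. We condition on
$$\omega=(\theta,J,(B_j)_{j\in J}).$$
The $Z$'s outside $J$ are then independent truncated normals. They have variance $\nu\in[1/2,1]$ and moment generating function at most $e^{t^2/2}$. For $j\notin J$,
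$$B_j-\mathbb E(B_j\mid\omega)=\sum_d\sum_{\emptyset\ne\mathcal I\subseteq\{1,\dots,K\}}c_{d,\mathcal I}\prod_{k\in\mathcal I}Z^{(d)}_{k,j},$$
with coefficients depending on $j$ and $\theta$. Its variance is $v_j=\sum c_{d,\mathcal I}^2\nu^{|\mathcal I|}$. Put $v_j=0$ on $J$.

Each monomial is sub-Gaussian with variance proxy $z_0^{2K-2}$. By independence over $d$ and Hölder's inequality over $\mathcal I$, the sum has variance proxy $\kappa^2v_j$, where $\kappa^2=4^Kz_0^{2K-2}$. Hence, given $\omega$,
$$\Delta=\mu+GU,\qquad G=X\operatorname{diag}(\sqrt{v_j}),$$
where the $U_j$ are independent and centered, with variance one and $\mathbb Ee^{tU_j}\le e^{\kappa^2t^2/2}$. Define
$$A=4\kappa^2GG^T,\quad R=(I+A)^{-1},\quad Q=R(I-R),\quad\phi=\|I-R\|_F^2,\quad M=\kappa^4m.$$

**A simultaneous bound on the noise.** Let $T$ be the set of $y$ such that $\|y\|^2\le2n+3m$ and, for every $\omega$ with $|J|\le5m/\ell$,
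$$\begin{aligned}\|(I-R)y\|^2&\le C(\phi+m),\\ y^TQy&\le\operatorname{tr}Q+C(\sqrt{\phi m}+m),\\ \langle R\mu,y\rangle&\le C\sqrt m\,\|R\mu\|.\end{aligned}\tag{A.3}$$
We claim that $\Pr(\xi\notin T)\le2e^{-m}$.

There are at most $e^{Cm}$ choices of $J$. For each, $A$ and $\mu$ are polynomials of degree at most $4K$ in at most $Cm/\ell$ real variables. Put $w=\operatorname{adj}(I+A)\mu$ and $u=w/\|w\|$, with $u=0$ if $w=0$. Then $R\mu=\|R\mu\|u$. For $t\in N^{-3}\mathbb Z\cap[-1,1]$, consider the polynomials
$$\operatorname{adj}(I+A)_{ii'}-t\det(I+A),\qquad w_i,\qquad w_i^2-t^2\|w\|^2.$$
Their signs determine every entry of $R$ and $u$ to within $N^{-3}$. Their number and degrees are at most $N^C$, so (F1) gives at most $e^{Cm}$ patterns. No bound on $\theta$ is needed here.

Choose one representative for each $J$ and each pattern. By (F2), the normal tail bound and a union bound, (A.3) holds at $y=\xi$ for all representatives with probability at least $1-e^{-m}$. Passing from $\omega$ to its representative changes $R$, $Q$ and $u$ by at most $3N^{-2}$ in Frobenius norm. It changes $\sqrt\phi$ and $\operatorname{tr}Q$ by at most one. Finally, $\|\xi\|^2\le2n+3m\le5Nm$ with probability at least $1-e^{-m}$. Increasing $C$ proves the claim.

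**Discarding irregular components.** Call $\omega$ *regular* if
$$|J|\le5m/\ell,\qquad\phi\le C_1M,\qquad\mu^TR\mu\le C_1m.$$
Write $GU+\xi=\tilde G\tilde U$, with $\tilde G=[\kappa G,I]$ and $\tilde U=(U/\kappa,\xi)$. Then $\tilde G\tilde G^T=I+A/4\preceq R^{-1}$. It follows that
$$\|\tilde G^TR\mu\|^2\le\mu^TR\mu,\quad\|\tilde G^TQ\mu\|^2\le\mu^TQ\mu,\quad\|\tilde G^TQ\tilde G\|_F^2\le\phi,\quad\|\tilde G^TQ\tilde G\|\le1.$$
Moreover, $\operatorname{tr}(QGG^T)=\phi/(4\kappa^2)$. Sub-Gaussian tails and (F3) show that, with conditional probability at least $1-e^{-5m}$, the vector $y=\Delta+\xi$ satisfies
$$\langle R\mu,y\rangle\ge\mu^TR\mu-C\sqrt{m\,\mu^TR\mu},$$
$$y^TQy\ge\mu^TQ\mu-C\sqrt{m\,\mu^TQ\mu}+\operatorname{tr}Q+\frac\phi{4\kappa^2}-C(\sqrt{\phi m}+m).$$

Suppose also that $y\in T$ and $|J|\le5m/\ell$. Compare these inequalities with (A.3), using $\|R\mu\|^2\le\mu^TR\mu$. We get $\mu^TR\mu\le Cm$ and $\phi\le C\kappa^2(\sqrt{\phi m}+m)$. For large $C_1$, this makes $\omega$ regular.

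Consequently $\mathbb E[1_T\int_{\rm irregular}\Lambda\,d\Pi]\le2e^{-5m}$. By (A.1), the irregular components have posterior mass at most $2e^{-m}$, with probability at least $1-Ce^{-m}$.

**The mean of a regular component.** Fix a regular $\omega$, and let $a_i$ be the eigenvalues of $A$. Subscripts $+$ and $-$ denote projection onto the eigenspaces with $a_i>1$ and $a_i\le1$. For $\xi\in T$,
$$\|\xi_+\|^2\le4\|(I-R)\xi\|^2\le CM,\qquad\|\mu_-\|^2\le2\mu^TR\mu\le Cm,\qquad\sum_{a_i\le1}a_i^2\le4\phi.$$
Let $\Delta,\Delta'$ be independent prior draws given $\omega$, with likelihood ratios $\Lambda,\Lambda'$. Bound the $+$ factor of $\Lambda$ by $\exp(\|\xi_+\|^2-\|\Delta_+\|^2/4)$, do the same for $\Lambda'$, and integrate over $\xi_-$. This gives
$$\mathbb E_\xi[1_T\Lambda\Lambda']\le\exp\big(CM+\langle\Delta_-,\Delta_-'\rangle-\tfrac14\|\Delta_+\|^2-\tfrac14\|\Delta_+'\|^2\big).\tag{A.4}$$

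The inner product $\langle\Delta_-,\Delta_-'\rangle$ is affine in each of $U$ and $U'$. Replacing them in turn by $\mathcal N(0,\kappa^2I)$ vectors can only increase its exponential moments. A Gaussian integral in the eigenbasis of $A$ then yields
$$\mathbb E\big[e^{\frac32\langle\Delta_-,\Delta_-'\rangle}\mid\omega\big]\le\prod_{a_i\le1}\Big(1-\frac{9a_i^2}{64}\Big)^{-1/2}\exp\Big(\frac{3\mu_i^2/2}{1-3a_i/8}\Big)\le e^{CM}.\tag{A.5}$$

Let $\Lambda_\omega=\int\Lambda\,d\Pi(\cdot\mid\omega)$, and let $\bar\Delta_\omega$ be the posterior mean of $\Delta$ given $\omega$. Jensen's inequality for two posterior draws gives
$$\Lambda_\omega^2e^{\|\bar\Delta_\omega\|^2/2}\le\mathbb E_{\Delta,\Delta'}\big[\Lambda\Lambda'e^{\langle\Delta,\Delta'\rangle/2}\big].$$
Now use $\frac12\langle\Delta_+,\Delta_+'\rangle\le\frac14\|\Delta_+\|^2+\frac14\|\Delta_+'\|^2$, (A.4), (A.5) and Cauchy–Schwarz. We obtain
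$$\mathbb E_\xi\big[1_T\Lambda_\omega e^{\|\bar\Delta_\omega\|^2/4}\big]\le e^{CM}.$$

**Conclusion.** Integrate the last bound over regular $\omega$, and apply (A.1) and Jensen's inequality. With probability at least $1-Ce^{-m}$, the regular components contribute at most $CM$ to $\int\|\bar\Delta_\omega\|^2d\Pi(\omega\mid Y)$. By (A.2) and Cauchy–Schwarz, the irregular ones contribute at most $Ce^{-m/2}Nm\le Cm$. Thus
$$\|X(\hat B-B^0)\|^2\le\int\|\bar\Delta_\omega\|^2\,d\Pi(\omega\mid Y)\le CM.\tag{A.6}$$
Since $M=C\ell^{2K-2}m$, this is (2). By (A.2), the exceptional event adds at most $Ce^{-m/2}(n+m)\le Cm$ to the expectation. ∎

### Proof of Proposition 3

We keep the preceding notation and put $b=B-B^0$. We work on the event that $\|X\|\le N$ and $\mathcal E+Dp\ell\le m$, whose probability tends to one. With the indicator of this event included in $F$, (A.1) remains valid when expectations also cover $X$.

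**Contraction.** Put $\epsilon=\sqrt{m/n}\to0$. The event $T_1=\{\|\xi\|^2\le n(1+4\epsilon)\}$ has probability at least $1-e^{-m}$. Suppose that $\|b\|_F^2>12\epsilon$, and set $x=(1+4\epsilon)/(1+\|b\|_F^2)$. For large $n$, we have $1-x\ge7\epsilon$ and $1+\|b\|_F^4\le4x^{-2}$. The chi-squared Chernoff bound gives
$$(1+\|b\|_F^4)\,\mathbb E_{X,\xi}[1_{T_1}\Lambda]\le4x^{-2}\Pr(\chi_n^2\le nx)\le4e^2(xe^{1-x})^{n/2-2}\le4e^2e^{-n(1-x)^2/8}.$$
The right side is eventually below $e^{-5m}$. By (A.1), with probability tending to one,
$$\Pi(\|b\|_F^2>12\epsilon\mid Y)\le e^{-m},\qquad\int\|b\|_F^4\,d\Pi(\cdot\mid Y)\le Cm/n.\tag{A.7}$$
This proves the contraction claim when $P>n/4$. When $P\le n/4$, use (1) and the fact that $X^TX\succeq nI/16$ with probability tending to one.

**The posterior mean.** Let $b,b'$ be conditionally independent draws given $\omega$, and define
$$\Psi=\frac{n\langle b,b'\rangle-\langle Xb,Xb'\rangle}{\|b\|_F\|b'\|_F},\qquad\mathcal P=\{|\Psi|>C_3\sqrt{nM}\}.$$
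For any $C_2$, Bernstein's inequality and $M=o(n)$ let us choose $C_3$ so that $\Pr_X(\mathcal P)\le e^{-C_2M}$ for every fixed pair.

Let $\pi_\omega$ be the posterior probability of $\mathcal P$ given $\omega$. For regular $\omega$, (A.4), (A.5) and Hölder's inequality give
$$\mathbb E_\xi[1_T\Lambda_\omega\pi_\omega]\le\big(\mathbb E_\xi[1_T\Lambda_\omega^2\pi_\omega]\big)^{1/2}\le e^{CM}\Pi(\mathcal P\mid\omega)^{1/6}.$$
The prior law of $(\omega,b,b')$ does not involve $X$. Averaging over $X$ and $\omega$ therefore bounds the right side by $e^{(C-C_2/6)M}\le e^{-5m}$ for large $C_2$.

By (A.1) and the bound on irregular components, $\mathcal P$ has posterior probability at most $3e^{-m}$, with probability tending to one. Since $|\Psi|\le2N^2$ and $m\ge4\ell$, the posterior mean of $\Psi^2$ is then at most $CnM$. Write $\mathbb E^Y$ for posterior expectation over $(\omega,b,b')$. By (A.6) and (A.7),
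$$n\|\hat B-B^0\|_F^2\le n\,\mathbb E^Y\langle b,b'\rangle\le CM+(\mathbb E^Y\Psi^2)^{1/2}(\mathbb E^Y\|b\|_F^4)^{1/2}\le CM.$$
This proves (i).

**Minimax rate.** For any sequence $B^0\in\mathcal B(\delta)$, parts (i) and (ii) of Proposition 1 allow $m=Cn\ell\rho(\delta)$. This gives (ii).

For (iii), consider a cube $\{\pm a\}^k$ with $a^2\le1/n$. Neighboring vertices have Kullback–Leibler divergence $2na^2\le2$. By Assouad's lemma, the vertex nearest to any estimator has worst-case expected Hamming error at least $ck$. That error is at most $k$, so the estimator has squared error at least $cka^2$ with probability at least $c$ at some vertex.

The class $\mathcal B(\delta)$ contains two such cubes. One is supported on $D$ fibers along the longest mode, with $k=D\max_kp_k$ and $a^2=1/n$. The other has $k=P$ and $a^2=\min(\delta^2/P,1/n)$. ∎

### Proof of Proposition 4

The idea is to measure a few entries precisely enough to force softening, and many others too weakly to undo it.

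**Construction.** Fix a set $O$ of $q$ entries. Let $L_j(\theta)$ and $v_j(\theta)$ be the prior mean and variance of $B_j$ given $\theta$, and put $O_\theta=\{j\in O:v_j(\theta)>10^{-6}\}$. By (F1), there are at most $N^{CDp}$ such sets. Hoeffding's inequality for sampling without replacement and a union bound give a set $O_1\subset O$ of size $s$ such that
$$|O_\theta\cap O_1|/s\le|O_\theta|/q+0.01\quad\text{for all }\theta.$$
Let $O_2=O\setminus O_1$ and $\epsilon^4=c_0s/q$, for a small constant $c_0$. Observe $B_j+\xi_j$ on $O_1$ and $\epsilon B_j+\xi_j$ on $O_2$.

For now, draw $B^0_j$ independently from $\mathcal N(0,1)$ on $O_1$, and set the other entries to zero. The data then have the product density $f$ with variance two on $O_1$ and one on $O_2$.

**The marginal likelihood.** Let $g$ be the marginal density of the data under Softer, and $g^*$ the density under $B\sim\mathcal N(0,I)$. Lemma A.1, with the choice of $\theta^*$ used for Proposition 1(ii), gives $g\ge N^{-CDp}g^*$ on $\|y\|\le N^2$. Also,
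$$\int f^2/g^*=\big\{(1+\epsilon^2)^2/(1+2\epsilon^2)\big\}^{(q-s)/2}\le e^{c_0s/2}.$$
If $s/(Dp\ell)$ is large enough, Markov's inequality and (F2) give $f\le e^{2c_0s}g$ with $f$-probability at least $1-Ce^{-cs}$.

**A test.** Let $T$ consist of the $y$ with $\|y\|\le N^2$ such that
$$\#\{j\in O_1:|y_j-L_j(\theta)|\le1.01\}\le0.6s\quad\text{for every }\theta.$$
Round each $L_j(\theta)$ to the grid $0.01\mathbb Z\cap[-2N^2,2N^2]$. By (F1), there are at most $N^{CDp}$ rounded vectors. A $\mathcal N(0,2)$ variable lies within $1.02$ of a given point with probability below $0.53$. Hoeffding's inequality and a union bound give $f(T^c)\le Ce^{-cs}$.

Let $\mathcal A=\{\sum_{j\in O_2}B_j^2\le c_1q\}$. Generate $(B,Y)$ from the Softer model and condition on $\theta$. There are two cases.

If $|O_\theta|>q/100$, at least $q/200$ independent entries in $O_2$ have variance above $10^{-6}$. By (F4), each exceeds a constant in modulus with probability at least $1/2$. Hence $\Pi(\mathcal A\mid\theta)\le e^{-cq}$ for small $c_1$.

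Otherwise, at least $0.98s$ entries of $O_1$ have variance at most $10^{-6}$. By Chebyshev's inequality, each satisfies $|Y_j-L_j|\le1.01$ with probability at least $0.68-0.01$, independently. Since $0.98\times0.67>0.6$, we get $\Pr(Y\in T\mid\theta)\le e^{-cs}$.

Thus $\int_T\Pi(\mathcal A\mid y)g(y)\,dy\le e^{-c_2s}$, where $c_2$ does not depend on $c_0$. Taking $c_0\le c_2/4$ gives $\int\Pi(\mathcal A\mid y)f(y)\,dy\le Ce^{-cs}$.

Since $\Pr(\|B^0\|_F^2\le2s)\ge1/2$, some fixed $B^0$ with this norm bound satisfies $\mathbb E\,\Pi(\mathcal A\mid Y)\le Ce^{-cs}$. Outside $\mathcal A$, we have $\|X(B-B^0)\|^2>c_1\epsilon^2q=c\sqrt{sq}$. Finally, Proposition 1(i) with $L=0$ gives $\mathcal E+Dp\ell\le2s$. ∎

### Proof of Proposition 5

Let $g_u$ and $h_u$ be the densities of $\sqrt u\,XB+\xi$ under $\Pi$ and $\Pi_r^{\rm hard}$. We bound their divergence by a mixture argument in the manner of Clarke and Barron (1990). Then (F5) controls an average over signal strengths, and analyticity in the prior scale removes the average. Chen and Wu (2026) also use polynomial approximation to compare posterior means, in an empirical Bayes setting.

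**Comparing the marginal laws.** For $\epsilon\in(0,1/2)$, form $\Pi_\epsilon$ from $\Pi$ in two steps. First condition on $\max_k\sigma_k^2\le\epsilon$ and $\sum_{d>r}\zeta_d\le\epsilon$, an event of probability at least $(\epsilon/N)^C$. The normalized vector $\zeta'\propto(\zeta_1,\dots,\zeta_r)$ is independent of this event. Next change its Dirichlet parameters from $\alpha/D$ to $\alpha/r$. Since $r\le D$, the density ratio is at most $N^C$. Hence $\Pi_\epsilon\le(N/\epsilon)^C\Pi$.

Under $\Pi_\epsilon$, build $B^0$ from the first $r$ components, using $\zeta'$ and $\sigma=0$. Then $B^0\sim\Pi_r^{\rm hard}$. Expanding the products and using $a_\lambda>2$ gives $\mathbb E\|X(B-B^0)\|^2\le N^{C_0}\epsilon$. Convexity of the divergence and Pinsker's inequality yield
$$\mathrm{KL}(h_u\|g_u)\le C\ell\quad(u\le2^K),\qquad h_1(\mathcal S)\le(N^{C_0}\epsilon)^{1/2}+(N/\epsilon)^Cg_1(\mathcal S).\tag{A.8}$$
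The first bound uses $\epsilon=N^{-C_0}$. The second holds for every $\epsilon$ and every event $\mathcal S$.

**Changing the prior scale.** Put $W=b_\tau\tau+b_\sigma\sum_k\sigma_k^2$, where $\sigma=0$ under the hard prior. Under either prior, $W$ is gamma with rate one. For real $z>-1$, reweighting by $e^{-zW}$ divides $\tau$ and all $\sigma_k^2$ by $1+z$ in law. It therefore multiplies $B$ by $\sqrt{u(z)}$, where $u(z)=(1+z)^{-K}$.

With superscripts indicating the soft and hard priors, define
$$f_z(y)=\frac{\mathbb E^s[XB\,e^{-zW}\mid y]}{\mathbb E^s[e^{-zW}\mid y]}-\frac{\mathbb E^h[XB\,e^{-zW}\mid y]}{\mathbb E^h[e^{-zW}\mid y]}.$$
This is the difference between the two posterior means of $\sqrt{u(z)}\,XB$ at signal strength $u(z)$. In particular, $f_0=X(\hat B-\hat B_r^{\rm hard})$. By (F5) and (A.8),
$$\int_{-1/2}^{1/2}\int\|f_z(y)\|^2h_{u(z)}(y)\,dy\,dz\le C\ell.\tag{A.9}$$
We also have $h_{u(z)}(y)=h_1(y)(1+z)^{a_\tau}\mathbb E^h[e^{-zW}\mid y]$.

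**Removing an exceptional set.** The likelihood decreases in $\|y-XB\|^2$, so the posterior expectation of that quantity is at most its prior expectation. Under either prior this gives
$$\mathbb E[\|XB\|^2\mid y]\le4\|y\|^2+N^C.\tag{A.10}$$
Fix $a\in(2,a_\lambda)$. Under $h_1$, both $\|y\|$ and $\|f_0(y)\|$ have $a$th moment at most $N^C$. For large $C_1$, Hölder's inequality shows that a set of $h_1$-probability at most $N^{-C_1}$ contributes at most one to $\int\|f_0\|^2h_1$.

Let $\mathcal G$ be the set on which $\|y\|$, $\mathbb E^s[e^{W/2}\mid y]$ and $\mathbb E^h[e^{W/2}\mid y]$ are all at most $N^{C_2}$. Apply Markov's inequality under $g_1$ to the second quantity, and under $h_1$ to the others. In (A.8), first choose $\epsilon$ to be a sufficiently negative power of $N$, and then choose $C_2$ large. This gives $h_1(\mathcal G^c)\le N^{-C_1}$.

**From the average to $z=0$.** Put $\varrho=1/(10C_2\ell)$. For $y\in\mathcal G$ and complex $|z|\le\varrho$, Jensen's inequality gives $\mathbb E[e^{2|z|W}\mid y]\le e^{0.4}<3/2$ under either prior. Both denominators in $f_z$ are therefore within $1/2$ of one. By (A.10), $f_z(y)$ is analytic on this disc, with norm at most $N^C$. Also, $h_{u(z)}(y)\ge c\,h_1(y)$ for real $z$ in the disc.

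By Cauchy's estimates, the Taylor polynomial of degree $k=\lceil C\ell\rceil$ approximates $f_z(y)$ within one on $|z|\le\varrho/2$. Every polynomial $\pi$ of degree $k$ satisfies
$$|\pi(0)|^2\le(k+1)\int_{-1}^1|\pi(x)|^2dx.$$
This follows from Cauchy–Schwarz in the Legendre basis, since the $i$th Legendre polynomial has squared value at most $1/(i+1)$ at zero. Rescaling and summing over coordinates gives
$$\|f_0(y)\|^2\le C\ell^2\int_{-\varrho/2}^{\varrho/2}\|f_z(y)\|^2dz+C\ell\qquad(y\in\mathcal G).$$
Integrating against $h_1$ and using (A.9) gives $\mathbb E\|f_0\|^2\le C\ell^3$. The equality in (3) is the orthogonality property of conditional expectation.

**Posterior spread.** We may assume $q\ge1$. Let $\psi(y)=\mathbb E^s[\|Hy-XB\|^2\mid y]-q$. Under the soft model, $\|HY-XB\|^2\sim\chi_q^2$. Hence $\log\int e^{t\psi}g_1\le2qt^2$ for $0\le t\le1/4$. The entropy inequality with $t=1/(4\sqrt q)$ gives
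$$\int\psi\,h_1\le t^{-1}\mathrm{KL}(h_1\|g_1)+2qt\le C\ell\sqrt q.$$
Put $\hat\xi=HY-X\hat B_r^{\rm hard}$. By orthogonality, $\mathbb E\|\hat\xi\|^2=q-\mathcal R_r$. The total soft posterior variance of $XB$ is $q+\psi-\|\hat\xi-f_0\|^2$. Taking expectations and adding the risk $\mathcal R_r+\mathbb E\|f_0\|^2$, we find that the left side of (4) equals
$$2\mathcal R_r+\mathbb E\psi+2\,\mathbb E\langle\hat\xi,f_0\rangle.$$
Cauchy–Schwarz and (3) finish the proof. ∎

### Proof of Proposition 6

By enlarging $w$, we may assume $w/\ell\to\infty$. Fix $\eta\in(0,1/2)$, and put $\epsilon=\eta\sqrt q/(nP)$ and $u=Ka_\sigma$. Constants may depend on $D$ and the design bounds, but not on $\eta$. We call $(\tau,\lambda,\zeta,\sigma)$ the *scales*.

**Softening of size $\epsilon$ is hard to detect.** Condition $\Pi$ on $\max_k\sigma_k^2\le\epsilon$, an event of probability at least $c\epsilon^u$. Split $B=B^0+B'+B''$ into terms of degree zero, one, and at least two in $Z$. Then $B^0$ has the hard prior. Given $\theta$, the entries of $B''$ are independent and centered, so
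$$\mathbb E\|XB''\|^2\le CnP\epsilon^2\le C\eta^2.$$

Given $\theta$, we have $B'\sim\mathcal N(0,\operatorname{diag}v)$ with $v_j\le\epsilon\sum_{k,d}\prod_{l\ne k}(\gamma^{(d)}_{l,j_l})^2$. Hence $\mathbb E(\|v\|\mid\text{scales})\le C\epsilon\sqrt P\sum_{k,d}\prod_{l\ne k}s_{ld}^2$, and $\mathbb E\|v\|\le C\epsilon\sqrt P$. Moreover,
$$\|X\operatorname{diag}(v)X^T\|_F^2=\sum_{j,j'}v_jv_{j'}\langle x_j,x_{j'}\rangle^2\le\sum_jv_j^2\|X^Tx_j\|^2\le C\frac{n^2P}q\|v\|^2.$$
This Frobenius norm thus has mean at most $C\eta$.

By Pinsker's inequality, adding a covariance $A$ to $\mathcal N(0,I)$ costs at most $\|A\|_F$ in total variation, and adding a shift costs at most its norm. The conditioned law of $Y$ is therefore within $C\eta$ of $h_1$. Consequently, for any $\psi$ with values in $[0,1]$,
$$\int\psi\,h_1\le C\eta+C\epsilon^{-u}\int\psi\,g_1.\tag{A.11}$$
We apply this to
$$\psi(y)=\sup_{b\in\mathbb Q^n}\Pi\big(\|XB-b\|^2\le2w,\ \|XB\|^2\ge\eta nP\mid y\big).$$
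Choose a measurable $\hat b(y)$ attaining at least half the supremum. Under the soft model,
$$\int\psi\,g_1\le2\Pr\big(\|XB-\hat b(Y)\|^2\le2w,\ \|XB\|^2\ge\eta nP\big).\tag{A.12}$$
Put $t_{kd}^2=s_{kd}^2+\sigma_k^2\zeta_d$ and $v_*=C_1w/(nP)$. Let $\mathcal F$ be the event that $\sigma_k^2\zeta_d\prod_{l\ne k}t_{ld}^2\ge v_*$ for some $k,d$.

**On $\mathcal F$, accurate estimation is unlikely.** Fix the scales and such a pair $k,d$. Let $O$ be the set of $j$ for which $V^{(d)}_{l,j_l}\ge1$ and $Z^{(d)}_{l,j}\ge1$ for all $l\ne k$. Apply Hoeffding's inequality first to the $V$'s and then to the $Z$'s. This gives $|O|\ge cP$, except with probability $Ce^{-c\min_lp_l}$. On $O$, we have $\beta^{(d)}_{l,j}\ge t_{ld}$ for all $l\ne k$.

Now condition on every prior variable except $Z_k^{(d)}$. Then $XB$ is Gaussian, with covariance
$$A\succeq A_0=v_*\sum_{j\in O}x_jx_j^T.$$
Eventually $\|A_0\|\le CC_1w/q\le1$, while $\operatorname{tr}A_0\ge cC_1w$. Conditioning also on $Y$ gives covariance $A(I+A)^{-1}\succeq A_0/2$. By Markov's inequality for $e^{-\|XB-\hat b\|^2/2}$, the conditional probability of $\|XB-\hat b\|^2\le2w$ is at most
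$$e^w\det(I+A_0/2)^{-1/2}\le e^{w-\operatorname{tr}A_0/8}\le e^{-w}$$
for large $C_1$.

**Off $\mathcal F$, a large tensor has little prior mass.** Let $\pi_d=\prod_ks_{kd}^2$. Off $\mathcal F$, telescoping gives $\prod_kt_{kd}^2\le\pi_d+Kv_*$. Given the scales, the entries of $B$ are centered and uncorrelated, with variance at most $2^K\sum_d\prod_kt_{kd}^2$. By (F4) and Markov's inequality,
$$\Pi(\|XB\|^2\ge\eta nP\mid\text{scales})\le C\eta^{-u}\Big(v_*^u+\sum_d\pi_d^u\Big)\quad\text{off }\mathcal F.$$
Off $\mathcal F$, we also have $\sigma_k^2\le v_*s_{kd}^2/(\zeta_d\pi_d)$ for all $k,d$. Since $\Pi(\sigma_k^2\le x)\le Cx^{a_\sigma}$, for each $d$,
$$\Pi(\mathcal F^c\mid\tau,\lambda,\zeta)\le Cv_*^u\zeta_d^{-u}\pi_d^{a_\sigma-u}.$$
The variable $\zeta_d^{-u}\pi_d^{a_\sigma}=\tau^u\prod_k\lambda_{kd}^{-2a_\sigma}$ has finite mean because $a_\lambda>2a_\sigma$. Combining the two displays gives
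$$\Pi(\mathcal F^c,\ \|XB\|^2\ge\eta nP)\le C(v_*/\eta)^u.$$

**Conclusion.** By (A.11) and (A.12),
$$\int\psi\,h_1\le C\eta+C\Big(\frac w{\eta^2\sqrt q}\Big)^u+C\epsilon^{-u}\big(e^{-w}+e^{-c\min_kp_k}\big)=C\eta+o(1).$$
Eventually, $\|XB^0\|^2\ge4\eta nP$ implies $\Pi(\|X(B-B^0)\|^2\le w\mid Y)\le\psi(Y)$.

Given the scales, $\|XB^0\|^2$ has mean at least $cnP\pi_1$. By (F4),
$$\Pr(\|XB^0\|^2<4\eta nP)\le\mathbb E\min\{1,C(\eta/\pi_1)^{1/(2K)}\}.$$
The right side does not depend on $n$ and tends to zero with $\eta$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## References

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* 36.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

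Casarin, R., Craiu, R. and Wang, Q. (2024). Markov switching multiple-equation tensor regressions. arXiv:2407.00655.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Clarke, B. and Barron, A. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.

Dalalyan, A. and Tsybakov, A. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72.

Duan, L., Cho, S. and Yin, M. (2026). Relaxation of projected prior with continuous gap shrinkage. arXiv:2605.14936.

Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Guhaniyogi, R. (2017). Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors. *J. Multivariate Anal.* 160.

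Guhaniyogi, R., Qamar, S. and Dunson, D. (2017). Bayesian tensor regression. *J. Mach. Learn. Res.* 18.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Papadogeorgou, G., Zhang, Z. and Dunson, D. (2021). Soft tensor regression. *J. Mach. Learn. Res.* 22. arXiv:1910.09699.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Srebro, N., Alon, N. and Jaakkola, T. (2005). Generalization error bounds for collaborative prediction with low-rank matrices. *Adv. Neural Inf. Process. Syst.* 17.

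Suzuki, T. (2015). Convergence rate of Bayesian tensor estimator and its minimax optimality. *Proc. ICML*. See also arXiv:1408.3092.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
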